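\documentclass{llncs}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}
\spnewtheorem{observation}{Observation}{\bfseries}{\itshape}
\newcommand{\vac}{\varnothing}
\newcommand{\dm}{\diamond}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\Maj}{\textsf{Maj}}
\newcommand{\wMaj}{\textsf{Maj}$^-$}
\newcommand{\Arb}{\textsf{Arb}}
\newcommand{\IC}[1]{\textsf{IC#1}}
\newcommand{\LS}[1]{\textsf{LS#1}}
\newcommand{\Sy}[1]{\textsf{S#1}}
\begin{document}

\title{Building merging from revision:\\ majority IC operators are sums of distances}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
The usual way to satisfy the IC merging postulates of Konieczny and Pino P\'erez is to aggregate distances between interpretations. We ask whether there is any other way, and which revision operators extend to merging operators. Over a finite set of interpretations, we prove that the IC operators satisfying the majority postulate are exactly those that minimize a sum of distances, for a pseudo-distance which is unique up to scale. Thus a revision operator extends to a majority operator if and only if it is distance-based. Majority cannot be dropped: from six propositional variables on, there are IC operators, satisfying the arbitration postulate, that come from no distance. Nevertheless, every IC operator determines closest pairs between any two bases. We deduce that the symmetrization of its revision operator always satisfies the postulates of Liberatore and Schaerf. We also characterize, among the fragments closed under conjunction that define the tautology and each single interpretation, those preserved by some IC operator. They include forward chaining programs, when programs are compared by their closed sets of literals.
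\end{abstract}

\section{Introduction}

Belief merging \cite{Rev97,LS98,LM99,KP02} produces one coherent belief out of several conflicting sources, none of which has priority. Belief revision \cite{AGM,KM91} is the case of a single source facing a piece of information that has to be accepted. The standard notion of rational merging is given by the nine postulates \IC0--\IC8 of Konieczny and Pino P\'erez \cite{KP02}, who also singled out two families, majority operators and arbitration operators (see \cite{KP11} for a survey).

This work is about the operators that these postulates allow. The representation theorem of \cite{KP02} restates the postulates as conditions on preorders, but does not say how to build such preorders. In practice one chooses a distance between interpretations and aggregates it, by a sum or lexicographically \cite{KP02,KLM04}. Mata D\'{\i}az and Pino P\'erez \cite{MP17} point out that the only known operators satisfying the fairness postulate \IC4 are defined by distances. This is sometimes stated as a fact about all IC operators \cite{BLPU18}. What is proved in \cite{KP02} is that certain constructions, in which the aggregation is fixed in advance, are fair exactly when they start from a distance. A particular distance-based operator is characterized in \cite{KMS11}, by means of independence conditions.

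Merging has also been studied in fragments of propositional logic. Creignou, Papini, R\"ummele and Woltran \cite{CPRW16} showed that forcing the usual operators to stay within Horn or Krom formulas costs some postulates. Haret, R\"ummele and Woltran \cite{HRW17} gave a representation theorem for Horn merging and a Horn operator satisfying all of them.

Chac\'on and Pino P\'erez \cite{CP12} build merging operators for programs out of a revision operator $\ast$. They find that several postulates are lost, and ask how exactly the properties of the resulting operators are related to those of $\ast$. Their first construction, taken from Liberatore and Schaerf \cite{LS98}, is the symmetrization
\begin{equation}\label{eq-sym}
\varphi\dm\psi=(\varphi\ast\psi)\vee(\psi\ast\varphi).
\end{equation}
Their second one is a particular merging operator $\Delta$ such that
\begin{equation}\label{eq-ext}
\Delta_\mu(\varphi)=\varphi\ast\mu .
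\end{equation}
We take up their question for \emph{all} the solutions of Equation~(\ref{eq-ext}). The set of interpretations is assumed to be finite.

We look first at Equation~(\ref{eq-sym}). We show that if Equation~(\ref{eq-ext}) has a solution satisfying the IC postulates, then $\dm$ satisfies the eight postulates of \cite{LS98} (Theorem~\ref{th-ls}). In \cite{KP02} one of them, trichotomy, was obtained only under an additional hypothesis, which turns out to be redundant.

We then prove our main result (Theorem~\ref{th-maj}): every IC operator satisfying the majority postulate has the form
\begin{equation}\label{eq-sum}
\Delta_\mu(\varphi_1,\dots,\varphi_n)=\mathop{\mathrm{argmin}}_{x\models\mu}\ \sum_{i=1}^n\ \min_{y\models\varphi_i}d(x,y)
\end{equation}
for a pseudo-distance $d$, unique up to scale. Neither numbers nor invariance under renaming are assumed. Under a weaker majority postulate, an IC operator is such a sum followed by a tie-breaking rule. The tie-breaking rule can destroy the distance: with at least 35 interpretations, some IC operators are not distance-based for any aggregation function (Theorem~\ref{th-wheel}). Finally, among the fragments closed under conjunction that define the tautology and each single interpretation, we determine those preserved by some IC operator (Theorem~\ref{th-frag}).

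Three earlier ideas are used. Deriving additive scores from consistency across groups by convex separation goes back to Young \cite{You75}. The closest result of this kind is that of Gilboa and Schmeidler \cite{GS03}, which could replace our additivity argument under the full majority postulate (see Observation~\ref{obs-gs}). The passage from fairness to a symmetric distance follows \cite{KP02}. Long cycles that look locally like distances were used by Schlechta \cite{Sch04} and Ben-Naim \cite{BN06} for revision. Here such a cycle has to be made compatible with profiles of every size.

Section~\ref{preli} fixes the notation and recalls the postulates. Section~\ref{arbi} deals with Equation~(\ref{eq-sym}) and Section~\ref{majo} with majority operators. Section~\ref{wheel} builds an operator with no underlying distance. Section~\ref{frag} treats programs and other fragments. Some remarks and open questions close the paper.

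\section{Preliminaries}\label{preli}

Let $W$ be a finite set with at least two elements, called \emph{worlds}. The main example is the set of interpretations of a finite propositional language. We identify a formula with its set of models. A \emph{constraint} is a subset of $W$, a \emph{base} is a nonempty subset of $W$, and a \emph{profile} is a finite nonempty multiset of bases. We write $\Phi\sqcup\Psi$ for the union of multisets and $\Phi^n$ for the union of $n$ copies of $\Phi$. A base $A$ also denotes the profile $\{A\}$, and a world $x$ also denotes the base $\{x\}$. The strict part and the indifference of a total preorder $\le$ are written $<$ and $\simeq$.

\begin{definition}[Revision \cite{KM91}]
A revision operator $\ast$ is given by assigning to each base $A$ a total preorder $\le_A$ on $W$ whose set of minimal worlds is $A$, and putting $A\ast\mu=\min(\mu,\le_A)$. By convention $\vac\ast\mu=\mu$.
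\end{definition}

\begin{definition}[IC operator \cite{KP02}]
An IC operator maps a profile $\Phi$ and a constraint $\mu$ to a set $\Delta_\mu(\Phi)\subseteq W$ in such a way that:
\begin{description}
\item[(\IC0)] $\Delta_\mu(\Phi)\subseteq\mu$.
\item[(\IC1)] If $\mu\ne\vac$, then $\Delta_\mu(\Phi)\ne\vac$.
\item[(\IC2)] If $\mu\cap\bigcap\Phi\ne\vac$, then $\Delta_\mu(\Phi)=\mu\cap\bigcap\Phi$.
\item[(\IC3)] The result depends only on the sets of models of the inputs.
\item[(\IC4)] If $A\cup B\subseteq\mu$, then $\Delta_\mu(A\sqcup B)$ meets $A$ iff it meets $B$.
\item[(\IC5)] $\Delta_\mu(\Phi)\cap\Delta_\mu(\Psi)\subseteq\Delta_\mu(\Phi\sqcup\Psi)$.
\item[(\IC6)] If the left side of \IC5 is nonempty, then equality holds there.
\item[(\IC7)] $\Delta_\mu(\Phi)\cap\nu\subseteq\Delta_{\mu\cap\nu}(\Phi)$.
\item[(\IC8)] If the left side of \IC7 is nonempty, then equality holds there.
\end{description}
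\end{definition}

Postulate \IC3 is built into our notation. We consider three further postulates, in which $A,B,K$ are bases and $\vartriangle$ is symmetric difference:
\begin{description}
\item[(\Maj)] For all $\Phi,\Psi,\mu$ there is $n$ such that $\Delta_\mu(\Phi\sqcup\Psi^n)\subseteq\Delta_\mu(\Psi)$.
\item[(\wMaj)] For all $\Phi,K,\mu$ with $K\cap\mu\ne\vac$ there is $n$ such that $\Delta_\mu(\Phi\sqcup K^n)\subseteq K$.
\item[(\Arb)] If $\Delta_\mu(A)=\Delta_\nu(B)$, $\mu\not\subseteq\nu$, $\nu\not\subseteq\mu$ and $\Delta_{\mu\vartriangle\nu}(A\sqcup B)=\mu\vartriangle\nu$, then $\Delta_{\mu\cup\nu}(A\sqcup B)=\Delta_\mu(A)$.
\end{description}
The first and the last are the majority and arbitration postulates of \cite{KP02}. A \emph{majority operator} is an IC operator satisfying \Maj. By \IC2, \wMaj\ is the case of \Maj\ in which the repeated group is one base consistent with the constraint.

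\begin{proposition}[\cite{KP02}]\label{pr-kp}
$\Delta$ is an IC operator iff there are total preorders $\le_\Phi$ on $W$ with $\Delta_\mu(\Phi)=\min(\mu,\le_\Phi)$ and such that:
\begin{description}
\item[(\Sy1)] If $\bigcap\Phi\neq\vac$, then $\bigcap\Phi$ is the set of minimal worlds of $\le_\Phi$.
\item[(\Sy2)] For all bases $A,B$ and all $x\in A$, there is $y\in B$ with $y\le_{A\sqcup B}x$.
\item[(\Sy3)] If $x\le_\Phi y$ and $x\le_\Psi y$, then $x\le_{\Phi\sqcup\Psi}y$, strictly if one of the hypotheses is strict.
\end{description}
Such an operator satisfies \Arb\ iff
\begin{description}
\item[(\Sy4)] $x<_Ay$, $x<_Bz$ and $y\simeq_{A\sqcup B}z$ imply $x<_{A\sqcup B}y$.
\end{description}
\end{proposition}

Notice that $x\le_\Phi y$ iff $x\in\Delta_{\{x,y\}}(\Phi)$. By \Sy1, the equation $A\ast\mu=\Delta_\mu(A)$ defines a revision operator. We say that $\Delta$ \emph{extends} $\ast$.

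\begin{definition}[Distances]
A pseudo-distance is a symmetric map $d:W^2\to[0,\infty)$ such that $d(x,y)=0$ iff $x=y$. We put
\[
d(x,K)=\min_{y\in K}d(x,y),\qquad d(x,\Phi)=\sum_{K\in\Phi}d(x,K),
\]
and call $d(x,\Phi)$ the cost of $x$. The set $\Delta^{d,\Sigma}_\mu(\Phi)$ consists of the worlds of $\mu$ of least cost. A revision operator is distance-based if $\Delta^{d,\Sigma}$ extends it for some $d$.
\end{definition}

Every $\Delta^{d,\Sigma}$ is a majority operator \cite{KP02,KLM04}. Indeed, \Sy1 and \Sy3 are clear, \Sy2 holds because the least costs in $A$ and in $B$ for $A\sqcup B$ are both $\min_{A\times B}d$, and \Maj\ holds because $W$ is finite.

A general \emph{distance-based merging operator} replaces the sum by another aggregation function, such as leximax or leximin. Aggregation functions leave a single argument unchanged, so every such operator extends a distance-based revision operator. We say that $\Delta$ \emph{refines} $\Delta'$ if $\Delta_\mu(\Phi)\subseteq\Delta'_\mu(\Phi)$ for all $\mu$ and $\Phi$.

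The following distances will be used twice. A \emph{level function} $\ell$ assigns a positive integer to each unordered pair of distinct worlds. Put $\ell(x,x)=0$ and $\ell(x,K)=\min_{y\in K}\ell(x,y)$. The associated pseudo-distance is $d(x,y)=\pi^{\ell(x,y)}$ for $x\ne y$. The \emph{list} of $x$ in $\Phi$ is the multiset of the numbers $\ell(x,K)$, $K\in\Phi$.

\begin{lemma}\label{lem-pi}
Let $d$ be associated with a level function. Two worlds have the same cost in $\Phi$ iff they have the same list. Moreover $\Delta^{d,\Sigma}$ satisfies \Sy4.
\end{lemma}
\begin{proof}
The first claim holds because $\pi$ is transcendental. For \Sy4, let $c>0$ be the common cost of $y$ and $z$ in $A\sqcup B$. Then $d(x,A)\le d(y,A)/\pi$ and $d(x,B)\le d(z,B)/\pi$, so the cost of $x$ is at most $2c/\pi<c$.\qed
\end{proof}

\section{Arbitration from revision}\label{arbi}

Liberatore and Schaerf \cite{LS98} ask the following of a binary operator $\dm$ on subsets of $W$:
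\[
\begin{array}{ll}
(\LS1)\quad & A\dm B=B\dm A\\
(\LS2) & A\cap B\subseteq A\dm B\\
(\LS3) & \text{If } A\cap B\ne\vac\text{, then } A\dm B\subseteq A\cap B\\
(\LS4) & A\dm B=\vac \text{ iff } A=B=\vac\\
(\LS5) & \text{The result depends only on the sets of models of the inputs}\\
(\LS6) & A\dm(B\cup C)\text{ is } A\dm B\text{, or } A\dm C\text{, or }(A\dm B)\cup(A\dm C)\\
(\LS7) & A\dm B\subseteq A\cup B\\
(\LS8) & \text{If } A\ne\vac\text{, then } A\cap(A\dm B)\ne\vac
\end{array}
\]
Given a revision operator $\ast$, put $A\dm B=(A\ast B)\cup(B\ast A)$. All the postulates except the trichotomy \LS6 are immediate, since $A\ast B$ is a subset of $B$, is nonempty when $B$ is, and equals $A\cap B$ when this set is nonempty. Postulate \LS6 is different because it relates the revisions of different bases.

\begin{theorem}\label{th-ls}
If some IC operator extends $\ast$, then $\dm$ satisfies \LS1--\LS8.
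\end{theorem}

We need two lemmas, in which $\Delta$ is an IC operator extending $\ast$. The first is known \cite{KP02}.

\begin{lemma}\label{lem-min}
Let $A,B$ be bases. A world of $A$ is minimal in $A\cup B$ for $\le_{A\sqcup B}$ iff it belongs to $B\ast A$. A world of $B$ is minimal iff it belongs to $A\ast B$.
\end{lemma}
\begin{proof}
The worlds of $A$ are tied for $\le_A$. By \Sy3, $\le_{A\sqcup B}$ coincides with $\le_B$ on $A$, so its minimal worlds in $A$ are those of $B\ast A$. Likewise its minimal worlds in $B$ are those of $A\ast B$. By \Sy2, used in both directions, the two minima are tied.\qed
\end{proof}

\begin{lemma}[Closest pairs]\label{lem-pair}
Let $A,B$ be bases, $p\in B\ast A$ and $q\in p\ast B$. Then $q\in A\ast B$ and $p\in q\ast A$.
\end{lemma}
\begin{proof}
Lemma~\ref{lem-min}, applied to four pairs of bases, gives
\[
p\le_{A\sqcup B}q,\qquad p\simeq_{p\sqcup q}q,\qquad q\le_{A\sqcup q}p,\qquad q\simeq_{p\sqcup B}p .
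\]
Consider the profile
\[
\Theta=(A\sqcup B)\sqcup(p\sqcup q)=(A\sqcup q)\sqcup(p\sqcup B).
\]
By \Sy3, the first decomposition gives $p\le_\Theta q$ and the second gives $q\le_\Theta p$. Neither can then be strict, so \Sy3 also gives $p\simeq_{A\sqcup B}q$ and $p\simeq_{A\sqcup q}q$. Thus $q$ is minimal in $A\cup B$ for $\le_{A\sqcup B}$, and $p$ is minimal in $A\cup\{q\}$ for $\le_{A\sqcup q}$. Lemma~\ref{lem-min} concludes.\qed
\end{proof}

\begin{proof}[of Theorem~\ref{th-ls}]
For all bases $A,B$ we have
\begin{equation}\label{eq-pairs}
B\ast A=\bigcup_{q\in A\ast B}q\ast A .
\end{equation}
The inclusion $\subseteq$ is Lemma~\ref{lem-pair}, and $\supseteq$ is the same lemma with $A$ and $B$ exchanged. Hence
\[
A\dm B=\bigcup_{q\in A\ast B}\bigl(\{q\}\cup(q\ast A)\bigr).
\]
Since $\le_A$ is a total preorder, $A\ast(B\cup C)$ is $A\ast B$, or $A\ast C$, or their union. This gives \LS6 for nonempty $A,B,C$. If $B$ or $C$ is empty there is nothing to prove, and if $A$ is empty then $A\dm X=X$ for all $X$.\qed
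\end{proof}

The next examples show that some hypothesis on $\ast$ is needed for \LS6, although none is mentioned in \cite[Section 3]{CP12}, and that the converse of Theorem~\ref{th-ls} is false.

\begin{example}\label{ex-1}
Let $a,a',b,c$ be distinct worlds. Let every base rank equally all the worlds outside it, except that $\{b,c\}$ puts $a$ strictly before the others. For $A=\{a,a'\}$ we get $A\dm\{b,c\}=\{a,b,c\}$, whereas $a'$ belongs to $A\dm b$ and to $A\dm c$. So \LS6 fails.
\end{example}

\begin{example}\label{ex-2}
Let $T=\{a_0,a_1,a_2\}$ be a set of three worlds, with indices modulo 3. A base disjoint from $T$ ranks equally all the worlds outside it. A base $A$ that meets $T$ ranks first $A$, then $T\setminus A$, then the remaining worlds. If $A\cap T=\{a_i\}$, it also puts $a_{i+1}$ strictly before $a_{i+2}$.

Equation~(\ref{eq-pairs}) holds. If $A$ meets $B$, both sides are $A\cap B$. If they are disjoint and one of them misses $T$, both sides are $A$. Otherwise $A\ast B$ is a single world $q\in T$, and $B\ast A=q\ast A$ because either $B\cap T=\{q\}$ or $|A\cap T|=1$. So $\dm$ satisfies \LS1--\LS8.

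But no IC operator extends $\ast$. The profile $a_i\sqcup a_{i+1}$ would tie $a_i$ and $a_{i+1}$, while $a_{i+2}$ strictly prefers $a_i$ to $a_{i+1}$. The profile $a_0\sqcup a_1\sqcup a_2$ would then give $a_0<a_1<a_2<a_0$.
\end{example}

\section{Majority merging operators}\label{majo}

The following theorem describes all the majority operators.

\begin{theorem}\label{th-maj}
Let $\Delta$ be an IC operator.
\begin{enumerate}
\item[(a)] $\Delta$ satisfies \wMaj\ iff it refines $\Delta^{d,\Sigma}$ for some pseudo-distance $d$.
\item[(b)] $\Delta$ satisfies \Maj\ iff $\Delta=\Delta^{d,\Sigma}$ for some pseudo-distance $d$.
\end{enumerate}
In both cases $d$ is unique up to a positive factor.
\end{theorem}

The ``if'' parts are clear, since $\Delta^{d,\Sigma}$ satisfies \Maj\ and since \wMaj\ passes to refinements. From now on $\Delta$ is an IC operator satisfying \wMaj. We first measure, for each pair of worlds, how strongly a profile prefers one to the other. We then show that these measures come from a single cost function.

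\begin{lemma}\label{lem-f}
For distinct worlds $x,y$ there is a real function $f_{xy}$ on profiles such that:
\begin{enumerate}
\item[(i)] $f_{xy}(\Phi\sqcup\Psi)=f_{xy}(\Phi)+f_{xy}(\Psi)$ and $f_{yx}=-f_{xy}$.
\item[(ii)] If $f_{xy}(\Phi)>0$, then $x<_\Phi y$.
\item[(iii)] If $K$ is a base and $x\in K$, then $f_{xy}(K)=0$ when $y\in K$, and $f_{xy}(K)>0$ when $y\notin K$.
\item[(iv)] If $\Delta$ satisfies \Maj\ and $x<_\Phi y$, then $f_{xy}(\Phi)>0$.
\end{enumerate}
\end{lemma}
\begin{proof}
Call $\Phi$ positive, neutral or negative according as $x<_\Phi y$, $x\simeq_\Phi y$ or $y<_\Phi x$. Count the empty multiset as neutral. By \Sy3, the union of two profiles of the same sign has that sign, and adding a neutral profile does not change the sign. The profile $x$ is positive, $y$ is negative, and $x\sqcup y$ is neutral by \Sy2.

For an integer $m$, let $U_m$ be $y^m$ if $m\ge0$ and $x^{-m}$ if $m<0$. Then $U_m\sqcup U_{m'}$ is the union of $U_{m+m'}$ and a neutral profile. For a rational $r=m/n$ with $n\geq1$, let $s(\Phi,r)$ be the sign of $\Phi^n\sqcup U_m$. It does not depend on the fraction chosen, because a profile and its powers have the same sign.

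Taking a common denominator, we see that if $r<r'$ and $s(\Phi,r)$ is not positive, then $s(\Phi,r')$ is negative. By \wMaj\ with $\mu=\{x,y\}$ and $K=x$ or $K=y$, the sign $s(\Phi,r)$ is positive for some $r$ and negative for some $r$. So there is a unique real number $f_{xy}(\Phi)$ such that $s(\Phi,r)$ is positive for $r<f_{xy}(\Phi)$ and negative for $r>f_{xy}(\Phi)$.

If $s(\Phi,r)$ and $s(\Psi,r')$ are both positive, or both negative, then so is $s(\Phi\sqcup\Psi,r+r')$. This proves additivity. Exchanging $x$ and $y$ reverses the signs and exchanges $U_m$ with $U_{-m}$, which completes (i). Taking $r=0$ gives (ii).

If $x,y\in K$, then $K$ is neutral, so $f_{xy}(K)=0$ by (i) and (ii). If $x\in K$ and $y\notin K$, then \wMaj\ gives $n\ge1$ such that $K^n\sqcup y$ is positive, so $f_{xy}(K)\ge1/n$. This proves (iii). Under \Maj\ the last argument applies to every positive profile, which proves (iv).\qed
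\end{proof}

\begin{lemma}\label{lem-tri}
For distinct worlds $x,y,z$ there are $\lambda_1,\lambda_2,\lambda_3>0$ such that
\[
\lambda_1f_{xy}+\lambda_2f_{yz}+\lambda_3f_{zx}=0.
\]
\end{lemma}
\begin{proof}
Put $F=(f_{xy},f_{yz},f_{zx})$ and let $C\subseteq\mathbb{R}^3$ be the convex cone generated by the vectors $F(K)$, for $K$ a base. If $C$ met the open positive octant, we could take the coefficients rational and then integral. This would give a profile for which $x<y<z<x$. In the same way $C$ misses the open negative octant. By separation there are nonzero vectors $\lambda,\lambda'$ with nonnegative entries such that
\[
\lambda\cdot F(K)\le0\le\lambda'\cdot F(K)\qquad\text{for every base }K.
\]
By Lemma~\ref{lem-f}(iii), there are $a,a',b,b',c,c'>0$ such that
\[
F(\{y,z\})=(-a,0,a'),\quad F(\{z,x\})=(b',-b,0),\quad F(\{x,y\})=(0,c',-c).
\]
Therefore
\[
a'\lambda_3\le a\lambda_1,\qquad b'\lambda_1\le b\lambda_2,\qquad c'\lambda_2\le c\lambda_3,
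\]
and $\lambda'$ satisfies the reverse inequalities. If one entry of $\lambda$ or of $\lambda'$ were zero, the whole vector would be zero. So all entries are positive, and comparing the two systems gives
\[
\lambda_3/\lambda'_3\le\lambda_1/\lambda'_1\le\lambda_2/\lambda'_2\le\lambda_3/\lambda'_3 .
\]
Thus $\lambda'$ is a positive multiple of $\lambda$. Hence $\lambda\cdot F$ vanishes on every base, and by additivity on every profile.\qed
\end{proof}

\begin{lemma}\label{lem-g}
There are additive real functions $g_x$ on profiles, for $x\in W$, such that $f_{xy}$ is a positive multiple of $g_y-g_x$ whenever $x\neq y$.
\end{lemma}
\begin{proof}
Fix distinct worlds $v,w$, and put $g_v=0$ and $g_w=f_{vw}$. For any other world $x$, Lemma~\ref{lem-tri} gives $c_x>0$ such that $f_{wx}$ is a positive multiple of $c_xf_{vx}-f_{vw}$. Put $g_x=c_xf_{vx}$. The statement now holds for all pairs containing $v$ or $w$.

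Let $x,y$ be distinct worlds outside $\{v,w\}$. By Lemma~\ref{lem-tri} for $v,x,y$, the function $f_{xy}$ is a positive multiple of $c\,g_y-g_x$ for some $c>0$. Evaluate at $K=\{w,x,y\}$. There $f_{wx}$, $f_{wy}$ and $f_{xy}$ vanish. The first two give $g_x(K)=g_y(K)=g_w(K)$, and this number is negative because $w\in K$ and $v\notin K$. The third then gives $c=1$.\qed
\end{proof}

\begin{proof}[of Theorem~\ref{th-maj}]
\emph{Existence.} By Lemma~\ref{lem-f}(iii), the map $x\mapsto g_x(K)$ is constant on $K$ and strictly larger outside $K$. Subtract this constant and call the result $u(x,K)$. So $u(x,K)\geq0$, with equality iff $x\in K$. Put $u(x,\Phi)=\sum_{K\in\Phi}u(x,K)$. By Lemmas~\ref{lem-f} and~\ref{lem-g},
\begin{equation}\label{eq-u}
u(x,\Phi)<u(y,\Phi)\ \Longrightarrow\ x<_\Phi y,
\end{equation}
and under \Maj\ the converse holds too.

Fix a world $x$ and a base $K$. By Lemma~\ref{lem-min}, we have $x\le_{x\sqcup K}y$ for all $y\in K$, and $x\simeq_{x\sqcup K}y$ for at least one $y\in K$. Now $u(x,x\sqcup K)=u(x,K)$, and $u(y,x\sqcup K)=u(y,\{x\})$ for $y\in K$. So (\ref{eq-u}) gives
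\[
u(x,K)=\min_{y\in K}u(y,\{x\}).
\]
Define $d(x,y)=u(y,\{x\})$. The case $K=\{y\}$ shows that $d$ is symmetric, so $d$ is a pseudo-distance. The general case shows that $u(x,K)=d(x,K)$. Then (\ref{eq-u}) says that $\Delta$ refines $\Delta^{d,\Sigma}$. Under \Maj\ the two operators have the same preorders, and so are equal.

\emph{Uniqueness.} Suppose that $\Delta$ refines $\Delta^{d,\Sigma}$. In the profile $\Phi^n\sqcup U_m$ of Lemma~\ref{lem-f}, the cost of $y$ minus the cost of $x$ is $n(d(y,\Phi)-d(x,\Phi))-m\,d(x,y)$. When this number is nonzero, its sign is the sign of the profile. Hence
\[
f_{xy}(\Phi)=\frac{d(y,\Phi)-d(x,\Phi)}{d(x,y)},
\]
and for distinct $x,y,z$ we obtain
\[
\frac{d(y,z)}{d(y,x)}=\frac{f_{xy}(\{x,z\})}{f_{zy}(\{x,z\})}.
\]
The right side depends only on $\Delta$. Any two pairs of worlds are linked by a chain of overlapping pairs, so $\Delta$ determines $d$ up to a factor.\qed
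\end{proof}

\begin{corollary}\label{cor-rev}
A revision operator is extended by some majority operator iff it is distance-based.
\end{corollary}

Distance-based revision operators were characterized by Lehmann, Magidor and Schlechta \cite{LMS01}, with a scheme excluding loops of every length. Corollary~\ref{cor-rev} obtains the same class from the merging postulates.

\begin{observation}\label{obs-gs}
Under \Maj, the additive function $u$ can also be obtained from the representation theorem of \cite{GS03}. Its combination axiom is \Sy3 and its Archimedean axiom follows from \Maj. Its diversity axiom holds because the profile $\{a\}\sqcup\{a,b\}\sqcup\{a,b,c\}$ ranks any four worlds $a,b,c,e$ in this order. That theorem does not apply in case (a), where the Archimedean axiom may fail.
\end{observation}

\section{Merging without a distance}\label{wheel}

Theorem~\ref{th-maj} might suggest that every IC operator is distance-based, with a suitable aggregation function in place of the sum. This is false even in the presence of \Arb\ and \wMaj.

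\begin{theorem}\label{th-wheel}
Let $|W|=n\ge35$. There is an IC operator $\Delta$ satisfying \Arb\ and \wMaj\ whose revision operator is not distance-based. In particular $\Delta$ is not distance-based for any aggregation function.

Moreover, for any $k$ profiles with $11k+2\le n$, there is a pseudo-distance $d'$ such that $\Delta$ and $\Delta^{d',\Sigma}$ agree on these profiles, for all constraints.
\end{theorem}

\begin{proof}
Identify $W$ with $\mathbb{Z}_n$. Let $G$ be the graph made of the \emph{cycle edges} $e_i=\{i,i+1\}$, $0\le i<n$, and of the chord $\{-1,1\}$. Its cycles have lengths $3$, $n-1$ and $n$. Choose a level function $\ell$ that gives distinct levels smaller than some $L$ to the pairs that are not edges of $G$, the level $L$ to all cycle edges, and the level $L+1$ to the chord. Let $d$ be the associated pseudo-distance. Costs refer to $d$, and ``within $r$ steps'' refers to steps along the cycle. We shall break the ties of $\Delta^{d,\Sigma}$.

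\medskip\noindent\emph{Ties are local.} Every level other than $0$ and $L$ labels at most one pair. So Lemma~\ref{lem-pi} gives:
\begin{quote}
(T) If $x\ne y$ have the same cost in $\Phi$ and $K\in\Phi$, then $x\in K$, or $y\in K$, or $\ell(x,K)=L$.
\end{quote}
Indeed, a level $\ell(x,K)\notin\{0,L\}$ must also occur in the list of $y$, and so it labels the pair $\{x,y\}$. Notice also that if $\ell(x,K)=L$, then $K$ contains $x-1$ or $x+1$ and consists of neighbours of $x$ in $G$. In particular all of $K$ is within 2 steps of $x$.

Call $x$ \emph{critical} for $\Phi$ if another world has the same cost and $L$ occurs in the list of $x$. That other world is then critical too.

Two critical worlds $z\ne z'$ of equal cost are within 3 steps of each other. To see this, take $K\in\Phi$ with $\ell(z',K)=L$. By (T), $z\in K$ or $\ell(z,K)=L$. So $z$ is within one step of a world of $K$, hence within 3 steps of $z'$.

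Now fix a critical world $x$, if there is one, and $K\in\Phi$ with $\ell(x,K)=L$. Let $z$ be any critical world, and let $z'\ne z$ have the same cost. By (T), $K$ contains one of $z,z',z-1,z+1$. So $z$ is within 5 steps of $x$. Let $I(\Phi)$ be the arc of the 11 worlds within 5 steps of $x$, or the empty set if there is no critical world. It contains all the critical worlds.

\medskip\noindent\emph{Definition of $\Delta$.} For $1\le j<n$, call the edges $e_0,\dots,e_{j-1}$ \emph{$j$-heavy}. Going round the cycle, heaviness changes only at the worlds $0$ and $j$. For $0<\varepsilon<1$, let $d_{j,\varepsilon}$ be obtained from $d$ by adding $\varepsilon$ on the $j$-heavy edges. Then
\[
d_{j,\varepsilon}(x,\Phi)=d(x,\Phi)+\varepsilon\,h_j(x,\Phi),
\]
where $h_j(x,\Phi)$ counts the bases $K\in\Phi$ such that $\ell(x,K)=L$ and every cycle edge from $x$ to $K$ is $j$-heavy. Let $\le^j_\Phi$ compare worlds by cost and, in case of a tie, by $h_j$. For each $\Phi$, this is the preorder of $\Delta^{d_{j,\varepsilon},\Sigma}$ for all sufficiently small $\varepsilon$.

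We claim that $\le^j_\Phi$ is the same for all $j\notin I(\Phi)\cup\{0\}$. If two worlds of equal cost are not critical, then $h_j$ vanishes on both. For critical worlds, only the cycle edges meeting $I(\Phi)$ matter. If $0\in I(\Phi)$, the heaviness of these edges does not depend on $j\notin I(\Phi)$. If $0\notin I(\Phi)$, then either all of them are $j$-heavy or none is. In both cases two critical worlds with the same list have the same $h_j$. This proves the claim. Let $\le_\Phi$ be the common preorder, and put $\Delta_\mu(\Phi)=\min(\mu,\le_\Phi)$.

\medskip\noindent\emph{The IC postulates and \wMaj.} Given $k$ profiles with $11k+2\le n$, choose $j\ne0$ outside their $k$ arcs and take $\varepsilon$ small. Then $\Delta$ agrees with $\Delta^{d_{j,\varepsilon},\Sigma}$ on these profiles, which proves the last assertion of the theorem. Each instance of \Sy1--\Sy3 involves at most three profiles, and $n\geq35$. So $\Delta$ inherits these conditions and is an IC operator. It refines $\Delta^{d,\Sigma}$, so it satisfies \wMaj.

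\medskip\noindent\emph{There is no distance.} For the base $\{i\}$, the worlds $i-1$ and $i+1$ have the same cost. Choosing $j\notin I(\{i\})\cup\{0,i\}$, we find
\begin{equation}\label{eq-loop}
i-1\simeq_{\{i\}}i+1\quad\text{for }i\ne0,\qquad\text{and}\qquad -1<_{\{0\}}1 .
\end{equation}
A pseudo-distance $d'$ defining the revision operator of $\Delta$ would therefore satisfy
\[
d'(e_0)=d'(e_1)=\dots=d'(e_{n-1})<d'(e_0),
\]
which is impossible.

\medskip\noindent\emph{Postulate \Arb.} Suppose that $x<_Ay$, $x<_Bz$ and $y\simeq_{A\sqcup B}z$. We must show $x<_{A\sqcup B}y$. If $y=z$, this is \Sy3, so let $y\ne z$. If $d(x,A)<d(y,A)$ and $d(x,B)<d(z,B)$, it follows from Lemma~\ref{lem-pi}. We show that no other case occurs.

By symmetry, suppose that $d(x,A)=d(y,A)$. This tie is broken by $h_j$, so $\ell(x,A)=\ell(y,A)=L$. Thus $A$ consists of common neighbours of $x$ and $y$ in $G$. As $G$ has no cycle of length 4, we have $A=\{i\}$ and $\{x,y\}=\{i-1,i+1\}$ for some $i$. By (\ref{eq-loop}), $A=\{0\}$, $x=-1$ and $y=1$.

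Apply (T) to $z$, $y$ and the base $A$ of the profile $A\sqcup B$. It gives $z\in\{-1,0,1\}$. Since $z\neq x$ and $z\ne y$, we have $z=0$. The lists of $y$ and $z$ are $\{L,\ell(1,B)\}$ and $\{0,\ell(0,B)\}$, and they are equal. Hence $1\in B\subseteq\{-1,1\}$.

If $B=\{1\}$, then $\ell(x,B)=L+1>\ell(z,B)$, contrary to $x<_Bz$. If $B=\{-1,1\}$, then $h_j(y,A\sqcup B)=1$ and $h_j(z,A\sqcup B)=0$ for every $j$, contrary to $y\simeq_{A\sqcup B}z$.\qed
\end{proof}

Call a postulate \emph{local} if there is a number $k$, independent of $W$, such that each of its instances depends on $\Delta$ only through the maps $\mu\mapsto\Delta_\mu(\Phi)$ for at most $k$ profiles $\Phi$. Postulates \IC0--\IC8 and \Arb\ are local. The form of \Maj, with its unbounded exponent, is of a different kind, and this is unavoidable.

\begin{corollary}
No finite set of local postulates characterizes, over all finite propositional languages, the distance-based IC operators. The same holds for the majority operators.
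\end{corollary}
\begin{proof}
Such postulates would hold for every $\Delta^{d,\Sigma}$. For $W$ large enough, every instance would then hold for the operator of Theorem~\ref{th-wheel}. This operator is not distance-based, and by Theorem~\ref{th-maj} it does not satisfy \Maj.\qed
\end{proof}

\section{Merging programs and other fragments}\label{frag}

We now ask when the result of merging can be kept in a weaker language. A \emph{fragment} is a family $\LL$ of subsets of $W$ that is closed under intersection and contains $W$ and all singletons. An operator \emph{preserves} $\LL$ if $\Delta_\mu(\Phi)\in\LL$ whenever $\mu$ and the bases of $\Phi$ belong to $\LL$. The operator itself is still defined on all bases and constraints.

Two distinct worlds $x,y$ are \emph{adjacent} if $\{x,y\}\in\LL$. We say that $\LL$ is \emph{connected} if every nonempty member of $\LL$ induces a connected subgraph of the adjacency graph. We write $H(x,y)$ for the least member of $\LL$ containing $x$ and $y$.

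\begin{theorem}\label{th-frag}
For a fragment $\LL$ the following are equivalent:
\begin{enumerate}
\item[(i)] Some IC operator preserves $\LL$.
\item[(ii)] Some IC operator satisfying both \Maj\ and \Arb\ preserves $\LL$.
\item[(iii)] $\LL$ is connected.
\end{enumerate}
\end{theorem}

The construction rests on the following lemma.

\begin{lemma}\label{lem-pres}
Let $\ell$ be an injective level function, with associated pseudo-distance $d$. Suppose that for all distinct nonadjacent $x,y$ there is $z\in H(x,y)\setminus\{x,y\}$ such that $\ell(x,z)$ and $\ell(z,y)$ are smaller than $\ell(x,y)$. Then $\Delta^{d,\Sigma}$ preserves $\LL$.
\end{lemma}
\begin{proof}
Let $\mu\ne\vac$ and the bases of $\Phi$ belong to $\LL$, and put $M=\Delta^{d,\Sigma}_\mu(\Phi)$. If the least cost in $\mu$ is zero, then $M=\mu\cap\bigcap\Phi\in\LL$. Singletons also belong to $\LL$. So suppose that the least cost is positive and that $x\neq y$ are in $M$.

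By Lemma~\ref{lem-pi} and injectivity, the only nonzero level in the common list of $x$ and $y$ is $\ell(x,y)$. Say it occurs $k\ge1$ times. Since this level determines the pair, $M=\{x,y\}$. Moreover, exactly $k$ bases contain $x$ but not $y$, and exactly $k$ contain $y$ but not $x$. The other bases contain both, and therefore contain $H(x,y)$.

If $x$ and $y$ were not adjacent, the world $z$ of the hypothesis would belong to $\mu$. Its cost would be at most
\[
k\bigl(d(z,x)+d(z,y)\bigr)\le 2k\,d(x,y)/\pi<k\,d(x,y),
\]
which is the cost of $x$. This contradiction shows that $M\in\LL$.\qed
\end{proof}

\begin{proof}[of Theorem~\ref{th-frag}]
That (ii) implies (i) is trivial.

Assume (i), and let $\mu\in\LL$ be partitioned into nonempty sets $A$ and $B$. By Lemma~\ref{lem-pair} there are $p\in A$ and $q\in B$ with $q\in p\ast B$ and $p\in q\ast A$. For $w\in A\setminus\{p\}$ we have $p<_pw$ and $p\le_qw$, hence $p<_{p\sqcup q}w$. Likewise $q<_{p\sqcup q}w$ for $w\in B\setminus\{q\}$. Since $p\simeq_{p\sqcup q}q$, we get $\Delta_\mu(p\sqcup q)=\{p,q\}$. So $p$ and $q$ are adjacent. Every partition of $\mu$ is thus crossed by an edge, which proves (iii).

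Assume (iii). Order the pairs $\{x,y\}$ first by $|H(x,y)|$, then by the length of a shortest path from $x$ to $y$ inside $H(x,y)$, and break the remaining ties arbitrarily. Let $\ell$ give the position in this order. For nonadjacent $x,y$, let $z$ follow $x$ on such a shortest path. The pair $\{x,z\}$ comes before $\{x,y\}$ because $|H(x,z)|=2$. The pair $\{z,y\}$ does too, because $H(z,y)\subseteq H(x,y)$ and, in case of equality, the path from $z$ is shorter. By Lemma~\ref{lem-pres}, the majority operator $\Delta^{d,\Sigma}$ preserves $\LL$. It satisfies \Arb\ by Lemma~\ref{lem-pi}.\qed
\end{proof}

\begin{example}
Let $W=\mathbb{F}_q^m$ with $q\ge3$ and $m\geq1$, and let $\LL$ consist of the solution sets of systems of linear equations. No member of $\LL$ has exactly two elements, so no IC operator preserves $\LL$.
\end{example}

We turn to the programs of \cite{CP12}. Over a finite set of atoms, a \emph{program} is a set of literals (its facts) and of rules $l_1,\dots,l_r\to l$ between literals. Take as worlds the consistent sets of literals. A \emph{model} of a program is a world that contains its facts and is closed under its rules. If forward chaining derives two opposite literals, there is no model. Otherwise the derived literals form the least model. The models of $P\cup Q$ are the common models of $P$ and $Q$.

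\begin{corollary}\label{cor-prog}
Fix a finite nonempty set of atoms.
\begin{enumerate}
\item[(a)] Some IC operator satisfying \Maj\ and \Arb\ preserves the family of sets of models of programs.
\item[(b)] On classical interpretations, a single IC operator satisfying \Maj\ and \Arb\ preserves simultaneously every class of formulas that contains $\top$ and the literals and is closed under conjunction. This includes Horn, dual Horn, Krom and affine formulas.
\end{enumerate}
\end{corollary}
\begin{proof}
In both cases the worlds are sets, of literals or of atoms. Choose an injective $\ell$ such that $\ell(X,Y)<\ell(X',Y')$ whenever $|X\vartriangle Y|<|X'\vartriangle Y'|$. Consider the set $J$ of worlds $Z$ with $X\cap Y\subseteq Z\subseteq X\cup Y$.

In case (b), $J$ is defined by a conjunction of literals. In case (a), it is defined by the facts of $X\cap Y$ and the rules $l\to\bar l$ for $l\notin X\cup Y$, where $\bar l$ is the opposite of $l$. Taking $X=Y$ shows that the families in question are fragments, and in general $H(X,Y)\subseteq J$.

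If $X\ne Y$ are not adjacent, then $H(X,Y)$ contains a third world $Z$. Both $X\vartriangle Z$ and $Z\vartriangle Y$ are proper subsets of $X\vartriangle Y$. Lemmas~\ref{lem-pres} and~\ref{lem-pi} apply.\qed
\end{proof}

For Horn formulas alone, an operator satisfying \IC0--\IC8 was already given in \cite{HRW17}.

\begin{observation}
In Corollary~\ref{cor-prog}(a) the output is a program, and programs are compared by all their models. In \cite{CP12} they are compared by their derived literals only, and then no operator satisfies all the postulates. Indeed $\{a\to b\}$ and $\{a\to c\}$ derive the same literals, but the analogue of \IC2 forces different results under the constraint $\{a\}$.
\end{observation}

\section{Concluding remarks}

We have shown that, over a finite set of worlds, the majority operators of \cite{KP02} are exactly the sums of distances. In this family the only thing left to choose is the pseudo-distance, and the operator determines it up to scale.

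For revision operators, we have compared four properties:
\begin{enumerate}
\item being distance-based;
\item being extended by a majority operator;
\item being extended by an IC operator;
\item giving, through Equation~(\ref{eq-sym}), an operator that satisfies \LS1--\LS8.
\end{enumerate}
The first two are equivalent (Corollary~\ref{cor-rev}). They imply the third, and strictly so with at least 35 worlds (Theorem~\ref{th-wheel}). The third implies the fourth (Theorem~\ref{th-ls}), strictly so with at least three worlds (Example~\ref{ex-2}). With at least four worlds, the fourth fails for some revision operators (Example~\ref{ex-1}).

We have not found an intrinsic description of the third property, and we have not tried to minimize the number 35. Theorems~\ref{th-maj} and~\ref{th-frag} concern operators defined on all sets of worlds. For operators defined only on programs, the bases with two or three models used in Lemmas~\ref{lem-tri} and~\ref{lem-g} are not always available. It remains open whether majority forces a sum of costs in that setting.

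\end{document}
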